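# Limiting the dose in a stratified micro-randomized trial: sample size bounds for testing nested causal effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile health studies limit how often a participant is prompted. The stratified micro-randomized trial of Dempsey, Liao, Kumar and Murphy fixes the average number of treatments in each stratum. Its randomization formula can also restrain the realized number, which we call the dose. Such restraint makes treatment unlikely after some histories, yet the effect of treatment may depend on the history.

Here we determine what this costs, over all within-participant randomization rules and all tests. We consider one stratum in one budget period, a known bound on the number of occasions for treatment, and a bounded response. The effects to be detected have one sign and average at least $\delta$, counting occasions after the budget is spent. For a fixed limit of $K$ treatments and sufficiently many occasions, the minimax sample size has order $\delta^{-2-1/(2^K-1)}$. We also find its order when the limit may be exceeded with probability $\eta$. Sharper results hold in the limit of small effects and many occasions. If $\eta\le(K+2)^{-3}$ and $y=K-\log_2\ln(1/\eta)\ge1$, the best design is worth $y-\ln y+O(1)$ independently randomized treatments. Reducing the variance of a large dose by a fixed factor $\rho$ costs $\ln(1/\rho)-1+\rho+o(1)$ treatments. All of these bounds are attained by an urn rule whose inverse probability weight is a martingale.

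## 1. Introduction

Prompts sent to a phone become a burden when there are too many of them. In the stratified micro-randomized trial of Dempsey et al. (2020), henceforth DLKM, a participant is randomized at times picked out by a sensor-based classification such as stress. The probabilities are chosen to give a prescribed average number of treatments in each stratum. An average does not protect the participant who happens to be prompted very often. DLKM therefore note that one may also want to limit the variance of this number, and their formula can lower the probability after each treatment.

In this paper we ask how far such control can go before the sample size suffers. If responses were unaffected by earlier treatment and the occasions were fixed in advance, one could treat a simple random sample of $K$ occasions and compare means. With nested effects this fails. An occasion that follows the $K$th treatment is never treated, and the effect there need not resemble the effect elsewhere. A design must either keep randomizing at such occasions or make them rare. Making them rare requires a small probability after $K-1$ treatments, which creates the same difficulty one level down.

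We show that this chain of compromises is governed by the recursion
$$a_0=a,\qquad a_{j+1}=a_j+a_j^2. \tag{1}$$
Suppose the dose may exceed $K$ with probability at most $\eta$, and a one-signed average effect $\delta$ is to be detected. Under the conditions of Theorem 5.1, the minimax sample size is within constant factors of $a/\delta^2$, where $a$ solves $\delta a_K+\eta a_{K+1}=a$. The constants depend only on the two error rates.

The same recursion gives the design. Keep a remaining budget $r$, and after each treatment reduce it by $r/(1+r)$ instead of by one. For small effects and many occasions, this rule is also asymptotically optimal when the variance of a large dose is limited. The DLKM formula with exact forecasts is not optimal. For $K\ge2$ and $\eta\to0$, it loses an unbounded factor in sample size however it is tuned.

### 1.1. Related work

#### 1.1.1. Micro-randomized trials

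Sample size formulae for a given randomization scheme appear in Liao et al. (2016), DLKM and Lin and Qian (2026). Boruvka et al. (2018) developed the weighted analysis, and Cheng, Bell and Qian (2026) study its efficiency, again for a given scheme.

The closest work on choosing the scheme is Appendix A of DLKM and its development by Liao et al. (2018). Meng et al. (2025) evaluate a version of that algorithm in a deployed trial. Liu et al. (2024) give competitive guarantees for spreading an expected budget over an unknown number of risk times. To our knowledge, no earlier work gives a lower bound on the sample size caused by restricting the tail or the variance of the dose.

#### 1.1.2. Restricted and optimal randomization

The conflict between controlling treatment counts and preserving randomness goes back to Blackwell and Hodges (1957), Efron (1971) and Wei (1978). Their assignments go to different patients, and their concerns are balance and bias. Armstrong (2022) gives efficiency bounds for single-stage treatments under budget constraints. Zhang and van der Laan (2026) optimize longitudinal designs by backward recursion, for estimands that do not depend on the design.

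Repeated squaring is a familiar source of double logarithms, as in balanced allocations (Azar et al., 1999). With $a=1$, the numbers $a_j+1$ form Sylvester's sequence (see Aho and Sloane, 1973).

### 1.2. Outline

Section 2 describes the trial and the dose constraints, and Section 3 defines the testing problem. Section 4 introduces the urn rule and a test statistic. Section 5 states the sample size results. Section 6 applies them to the budget of the smoking cessation study and evaluates the DLKM formula. Section 7 discusses their scope. Proofs are in the appendices.

## 2. Stratified micro-randomized trial with a limited dose

### 2.1. Motivating example: smoking cessation study

In the study described by DLKM, smokers attempting to quit are prompted to do stress-reduction exercises. The target is 1.5 prompts a day when the participant is classified as stressed, and 1.5 when not. The response is the fraction of the next hour spent stressed, and no further prompt is sent during the hour after a prompt. Independent randomization over many occasions meets the target. It also sends three or more prompts in a given stratum on about 19% of days.

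### 2.2. Populations, designs and the dose

We consider one budget period, which may be a day or the whole study, with decision times $t=1,\dots,T$. The observation $O_t$ takes values in a countable set. It includes the stratum $X_t\in\{0,\dots,k\}$, where $k\ge1$, and the availability indicator $I_t$. The treatment is $A_t\in\{0,1\}$, and the history is $H_t=(O_1,A_1,\dots,A_{t-1},O_t)$.

If $I_t=0$ then $A_t=0$. The participant is unavailable after time $T$ and at the $\Delta-1$ times following any treatment. The proximal response is
$$Y_t=\Delta^{-1}\sum_{s=1}^{\Delta}\mathbf 1\{X_{t+s}=1\}.$$
Our upper bounds apply equally to any response in $[0,1]$ determined by $H_{t+\Delta}$.

A *population* specifies the law of $O_1$ and of each $O_{t+1}$ given $(H_t,A_t)$. A *design* specifies the probabilities $p_t=\Pr(A_t=1\mid H_t)\in[0,1]$. Schemes that draw a participant's schedule in advance, such as permuted blocks, take this form after conditioning. The $N$ participants are independent and follow the same design.

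Fix a stratum $x$ and put $J_t=I_t\mathbf 1\{X_t=x\}$. A time with $J_t=1$ is an *occasion*, and the *dose* is $D=\sum_tJ_tA_t$. We allow every population that has at most $n$ occasions under every treatment sequence. The bound $n$ is known, and $T\ge n(\Delta+1)$. The timing and number of occasions may otherwise depend on earlier treatment in any way.

We study two classes of designs.

* The class $\mathcal C(K,\eta)$ contains the designs with $\Pr(D>K)\le\eta$ in every population. The case $\eta=0$ is a strict limit.
* The class $\mathcal V(b,\rho)$ contains the designs with $\mathbb E D\le b$ and $\mathbb E(D-b)^2\le\rho b$ in every population that has exactly $n$ occasions. Independent randomization over many occasions corresponds to $\rho=1$.

## 3. Proximal effect of treatment

Let $\mu_t(H_t,1)$ and $\mu_t(H_t,0)$ be the conditional means of $Y_t$ when $A_t$ is set to 1 or 0 and the next $\Delta-1$ treatments are set to 0. Write $\tau_t=\mu_t(H_t,1)-\mu_t(H_t,0)$. The conditional proximal effect of DLKM is $\beta(t;x)=\mathbb E[\tau_t\mid J_t=1]$. Its average over occasions is
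$$\theta=\frac1n\sum_t\Pr(J_t=1)\,\beta(t;x)=\frac1n\,\mathbb E\sum_tJ_t\tau_t .$$
With exactly $n$ occasions, $\theta$ is their constant projection coefficient $\beta^\star_{c,x}$. As in DLKM, past treatments are averaged over the design in use, so each design is judged on its own estimand.

The null hypothesis is that $\beta(t;x)=0$ whenever $\Pr(J_t=1)>0$. The alternative is that $\tau_t\ge0$ at every occasion and $\theta\ge\delta$. Reductions in stress are handled by replacing $Y_t$ with $1-Y_t$.

Fix error rates $\alpha_0,\beta_0\in(0,1/2)$. Let $z=z_{1-\alpha_0}+z_{1-\beta_0}$, the sum of the two standard normal quantiles.

**Definition 3.1.** For a class $\mathcal D$ of designs, $N^*(\mathcal D,\delta)$ is the least $N$ for which some design in $\mathcal D$ and some test have type 1 error at most $\alpha_0$ throughout the null and power at least $1-\beta_0$ throughout the alternative. The upper and lower *effective doses* of $\mathcal D$ are
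$$B^+(\mathcal D)=\limsup_{n\to\infty}\limsup_{\delta\to0}\frac{z^2}{4\delta^2N^*(\mathcal D,\delta)},\qquad B^-(\mathcal D)=\liminf_{n\to\infty}\liminf_{\delta\to0}\frac{z^2}{4\delta^2N^*(\mathcal D,\delta)},$$
with $\Delta$ held fixed.

By Proposition 5.3 below, independent randomization with probability $b/n$ has effective dose $b$. The effective dose therefore expresses the value of a design as a number of independently randomized treatments.

## 4. Randomization rule and test statistic

From now on, the subscript $i$ counts occasions and $t$ counts decision times. A law $\nu$ for $(A_1,\dots,A_n)\in\{0,1\}^n$ defines a design, which uses the probability $p_i=\nu(A_i=1\mid A_1,\dots,A_{i-1})$ at the $i$th occasion. Put
$$R(\nu)=\mathbb E_\nu\sum_{i=1}^n\frac1{p_i}\in[n,\infty].$$
Up to normalization, this is the part of the factor $\bar\Theta$ in Appendix C of DLKM that dominates when treatment is rare.

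**The urn rule.** Start with real numbers $r=r_0>0$ and $m=m_0>n$. At each occasion, treat with probability $r/(r+m)$. Then update
$$r\leftarrow r-\frac{r}{1+r}\ \text{ after a treatment},\qquad m\leftarrow m-1\ \text{ otherwise}. \tag{2}$$
Let $r_j$ be the value of $r$ after $j$ treatments. Then $a_j=1/r_j$ satisfies (1).

**Lemma 4.1.** Under the urn rule, $1/p_i$ is a martingale, and for every $j\ge1$,
$$R(\nu)=n\Big(1+\frac{m_0}{r_0}\Big),\qquad 0<p_i\le\frac{r_0}{m_0-n},\qquad \Pr(D\ge j)\le\frac{m_0}{m_0-n}\cdot\frac{r_j}{r_0}.$$
The last bound holds in every population.

Thus the expected weight at every occasion equals that of independent randomization with probability $r_0/(r_0+m_0)$. Since $r_{j+1}\le r_j^2$ and $r_j\to0$, the dose has a doubly exponential tail.

Our tests use one summary for each participant:
$$Z=\frac1n\sum_tJ_t\Big(\frac{A_t}{p_t}-W_t\Big)\Big(Y_t-\frac12\Big),\qquad W_t=\prod_{s=t}^{t+\Delta-1}\frac{1-A_s}{1-p_s}. \tag{3}$$
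Up to normalization, the weights are those of DLKM.

**Lemma 4.2.** Suppose the design follows a law $\nu$ with all $p_i>0$, and $p_t\le1/(2\Delta)$ in every stratum. Then, in every population,
$$Z=S+\xi,\qquad S=\frac1n\sum_tJ_t\tau_t,\qquad \mathbb E\xi=0,\qquad \mathbb E\xi^2\le\frac{R(\nu)}{4n^2}+\frac{8\Delta}{n}.$$
The same holds if treatment in stratum $x$ stops after the $K$th dose and later occasions are omitted from both $Z$ and $S$.

Response windows may overlap here. Other strata may run their own urns, subject to the bound on $p_t$.

## 5. Sample size formulae

### 5.1. A limit on the dose

**Theorem 5.1.** Let $K\ge1$, $n\ge2K\Delta$, $0\le\eta\le1/4$ and $0<\delta\le\min(1/32,1/K)$. Let $a^*$ be the unique $a>0$ for which the sequence (1) satisfies
$$\delta\,a_K+\eta\,a_{K+1}=a. \tag{4}$$
There are constants $0<c<C<\infty$, depending only on $\alpha_0$ and $\beta_0$, such that
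$$c\,\frac{a^*}{\delta^2}\le N^*(\mathcal C(K,\eta),\delta)\le C\,\frac{a^*}{\delta^2}.$$
The upper bound is attained by the urn rule, possibly stopped after $K$ treatments.

All populations used in the lower bound have the same law under no treatment. The bound therefore holds even with an unlimited no-treatment pilot study.

**Corollary 5.2.** Under the conditions of Theorem 5.1, and up to factors depending only on $K$, $\alpha_0$ and $\beta_0$,
$$N^*(\mathcal C(K,\eta),\delta)\asymp\delta^{-2}\min\Big\{\delta^{-1/(2^K-1)},\ \eta^{-1/(2^{K+1}-1)}\Big\}.$$

Strict limits of one, two and three treatments thus require sample sizes of order $\delta^{-3}$, $\delta^{-7/3}$ and $\delta^{-15/7}$. For no fixed $K$ is the usual order $\delta^{-2}$ attained.

### 5.2. Small effects

Let $P_0$ be the following null population. The occasions are the times $1+(i-1)(\Delta+1)$ for $i=1,\dots,n$, and no other time is available. After each occasion, an independent fair coin decides whether $X_t=1$ or $X_t=0$ throughout the next $\Delta$ times. The responses $Y_1,\dots,Y_n$ at the occasions are therefore fair coins.

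**Proposition 5.3.** Fix $n$ and a class $\mathcal D$ of designs.

(a) Let $\mathcal N$ be the closure of the set of laws of $(A_1,\dots,A_n)$ that designs in $\mathcal D$ produce under $P_0$. Then
$$\liminf_{\delta\to0}\frac{4\delta^2N^*(\mathcal D,\delta)}{z^2}\ge\inf_{\nu\in\mathcal N}\frac{R(\nu)}{n^2}.$$

(b) If $\mathcal D$ contains an unstopped design as in Lemma 4.2, with law $\nu$, then
$$\limsup_{\delta\to0}\frac{4\delta^2N^*(\mathcal D,\delta)}{z^2}\le\frac{R(\nu)}{n^2}+\frac{32\Delta}{n}.$$

**Theorem 5.4.** Let $K\ge1$ and $0<\eta<1$, and write $B^\pm=B^\pm(\mathcal C(K,\eta))$. Then
$$\sup_{a>0}\Big\{\frac1a-\frac1{\eta\,a_{K+1}}\Big\}\le B^-\le B^+\le\Big[\sup_{a>0}\{a-\eta\,a_{K+1}\}\Big]^{-1}. \tag{5}$$
If $\eta\le(K+2)^{-3}$ and $y=K-\log_2\ln(1/\eta)\ge1$, then
$$B^\pm=y-\ln y+O(1),$$
where the error is bounded by an absolute constant.

The average treatment constraint of DLKM can be imposed at the same time.

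**Corollary 5.5.** Fix $b>0$ and $0<\gamma<1$. Consider the designs in $\mathcal C(K,\eta)$ that have $\mathbb ED\le b$ in every population. Let $K(\eta)$ be the least $K$ for which this class has $B^-\ge(1-\gamma)b$. As $\eta\to0$,
$$K(\eta)=\log_2\ln(1/\eta)+O(1),$$
where the error bound depends only on $b$ and $\gamma$.

For comparison, independent randomization gives a Poisson dose as $n\to\infty$. Its upper $\eta$-quantile is asymptotic to $\ln(1/\eta)/\ln\ln(1/\eta)$.

### 5.3. A limit on the variance

**Theorem 5.6.** Fix $0<\rho<1$. As $b\to\infty$,
$$B^\pm(\mathcal V(b,\rho))=b-\ell(\rho)+o(1),\qquad \ell(\rho)=\ln(1/\rho)-1+\rho .$$
Urn rules attain this value.

For a large budget, halving the variance of the dose costs about 0.19 treatments, and dividing it by ten costs about 1.40. The cost does not grow with the budget.

## 6. Smoking cessation study

### 6.1. A daily budget of 1.5 treatments

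Take one stratum and one day. The urn rule with $r_0=2$ and $m_0=4n/3$ has effective dose 1.5. Table 1 compares it with independent randomization of the same effective dose.

*Table 1. Probability of at least $j$ treatments at effective dose 1.5.*

| | $j=5$ | $j=6$ | $j=7$ |
|---|---|---|---|
| Independent randomization ($n\to\infty$) | $1.9\times10^{-2}$ | $4.5\times10^{-3}$ | $9.3\times10^{-4}$ |
| Urn rule (upper bound from Lemma 4.1) | $1.3\times10^{-2}$ | $7.6\times10^{-5}$ | $2.9\times10^{-9}$ |

This urn pays for its thin tail with a larger mean dose. By (12) in Appendix C, the limiting mean lies between 1.5 and 2.14. The urns used for Corollary 5.5 keep the mean at most 1.5 and give up some effective dose instead.

Tight limits are costly for every rule. Suppose a third prompt is tolerated with probability $0.001$. Taking $a=1.4$ in (5) gives $a_3<230$ and hence $B^+<1/1.17$. For small effects and many occasions, every design and test then needs at least 1.75 times as many participants as independent randomization with mean 1.5.

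### 6.2. Evaluation of the original randomization formula

Suppose the formula in Appendix A of DLKM is given exact forecasts of the number of remaining occasions. Under $P_0$ it becomes
$$p_i=\frac{c_i}{n-i+1}\ \text{ truncated to }[\epsilon,1-\epsilon],\qquad c_i=b-\sum_{l<i}\big\{\lambda^{i-l}A_l+(1-\lambda^{i-l})p_l\big\}. \tag{6}$$
The tuning parameters are $b>0$, $\lambda\in[0,1]$ and $\epsilon\in[0,1/2]$. Our $\lambda$ is theirs raised to the power $\Delta+1$, the spacing between occasions.

**Proposition 6.1.** Let $K\ge1$ and $n\ge8K$. There is a constant $c>0$, depending only on $n$ and $K$, such that every tuning of (6) with $\Pr(D>K)\le\eta$ has
$$R(\nu)\ge c\,\eta^{-1/(2K+1)}.$$

By Proposition 5.3(a), any test used with (6) needs at least of order $\delta^{-2}\eta^{-1/(2K+1)}$ participants as $\delta\to0$. When also $n\ge2K\Delta$, Corollary 5.2 gives the optimal order $\delta^{-2}\eta^{-1/(2^{K+1}-1)}$. For every $K\ge2$, the ratio of the two tends to infinity as $\eta\to0$.

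## 7. Discussion

The lower bounds reflect two features of the stratified micro-randomized trial. Effects may depend on earlier treatment, and a participant remains available after the nominal budget has been spent. One can avoid the bounds by declaring participants unavailable once they reach the limit. The trial then estimates a different quantity, which excludes the occasions with the greatest prior exposure. A model for how the effect varies with prior dose could also avoid them.

The results have several limitations. The number of occasions has a known bound $n$, and $\theta$ is diluted when the actual number is much smaller. Power is guaranteed against effects of one sign, although the level holds under the whole null hypothesis. Rules that couple participants, or learn from earlier participants, are not covered. Finally, the constants in Theorem 5.1 are not tuned for practice, and the effective dose is a limit over many occasions. For a stratum with only a few occasions a day, the urn rule should be assessed by simulation, as DLKM do for their formula.

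## Appendix A. Randomization probabilities

### A.1. The urn rule

*Proof of Lemma 4.1.* Run the urn for $n$ steps in advance. A population uses an initial segment of these assignments, so its dose is at most their sum.

In state $(r_j,m)$, let $o=a_jm$, so that $1/p=1+o$. With probability $o/(1+o)$ the next value of $o$ is $o-a_j$. With probability $1/(1+o)$ it is $(a_j+a_j^2)m=o+a_jo$. The mean increment is zero, which gives the martingale property and the formula for $R(\nu)$.

Throughout, $r\le r_0$ and $m\ge m_0-n$, which gives the bound on $p_i$. If at least $j$ treatments occur, the final value of $o$ is at least $(m_0-n)/r_j$. Its mean is $m_0/r_0$, so Markov's inequality gives the tail bound. ∎

### A.2. The recursion

For $j\ge1$, put $\Pi_j(a)=a_j/a=\prod_{l<j}(1+a_l)$. The polynomial $\Pi_j-1$ has nonnegative coefficients and no constant term. Also $a_l^2\le a_{l+1}$ and $1+a_{l+1}\le(1+a_l)^2$. Hence
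$$\Pi_j(sa)-1\ge s\{\Pi_j(a)-1\}\quad(s\ge1),\qquad a^{2^j-1}\le\Pi_j(a)\le(1+a)^{2^j-1}. \tag{7}$$

Equation (4) reads $\delta\Pi_K(a)+\eta\Pi_{K+1}(a)=1$. Its left side increases strictly from $\delta+\eta\le1/2$ to infinity, so $a^*$ exists and is unique. Moreover $\Pi_{K+1}(a^*)\ge2$. Starting from $r_0=1/a^*$, we therefore have $r_0/2\le r_0-r_{K+1}\le K+1$, because each step of (2) lowers $r$ by less than one. It follows that
$$a^*\ge\frac1{4K}. \tag{8}$$

The next lemma uses the classical device of an approximate Abel function, a coordinate in which each iteration moves by about one.

**Lemma A.1.** Let $\Psi(r)=r+\ln(1+r)-\log_2\ln(2+1/r)$. Then $\Psi'\ge1$, and $\Psi(r_0)-\Psi(r_j)=j+O(1)$ uniformly in $r_0>0$ and $j\ge0$.

*Proof.* The last two terms of $\Psi$ are increasing, so $\Psi'\ge1$. Let $r'=r^2/(1+r)$, $a=1/r$ and $e(r)=\Psi(r)-\Psi(r')-1$.

Suppose $r\ge1$. The first term of $\Psi$ falls by $1-1/(1+r)$. The second falls by
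$$-\ln\{1-r/(1+r)^2\}=1/(1+r)+O(a^2).$$
The third changes by $O(1/r'-1/r)=O(a^2)$. Thus $e(r)=O(a^2)$.

Suppose $r<1$. The first two terms change by $O(r)$. Since $\ln(2+a+a^2)=2\ln(2+a)+O(r)$, the third falls by $1+O(r)$. Thus $e(r)=O(r)$.

Over the indices with $r_l\ge1$, we have $\sum a_l^2=\sum(a_{l+1}-a_l)\le2$. Over the other indices $r_{l+1}\le r_l/2$, so $\sum r_l\le2$. The errors therefore have a bounded sum. ∎

### A.3. The original formula

*Proof of Proposition 6.1.* Write $R=R(\nu)\ge1$, which we may assume finite. We show that $\Pr(D>K)\ge cR^{-(2K+1)}$. Here $c$ denotes positive constants depending only on $n$ and $K$.

If an assignment history of probability $q$ is followed by treatment probability $p$, then $R\ge q/p$, so $p\ge q/R$. In particular $p_1\ge1/R$. This gives the following observation.

(∗) Suppose that, for some $1\le i\le K$, the history $A_1=\dots=A_i=1$ has probability at least $c/R$ and gives $c_{i+1}\le0$. Then $\epsilon=p_{i+1}\ge c/R^2$. Every later probability is at least $\epsilon$, so $\Pr(D>K)\ge(c/R)\epsilon^K\ge cR^{-(2K+1)}$.

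*Case 1: $\lambda\ge1/4$.* Along the path on which every occasion is treated, (6) gives $c_i-c_{i+1}\ge\lambda^i\ge4^{-K}$ for $i\le K$. Whenever $c_i\ge4^{-K}$, we have $p_i\ge4^{-K}/n$. If this holds for all $i\le K$, then $p_{K+1}\ge c/R$ and $\Pr(D>K)\ge c/R$. Otherwise take the first $i\le K$ with $c_i<4^{-K}$. Then $p_i\ge c/R$ and $c_{i+1}<0$, so (∗) applies.

*Case 2: $b\le\lambda$.* After $A_1=1$ we have $c_2\le0$, so (∗) applies.

*Case 3: $\epsilon\ge b/n$.* Here $\epsilon=p_1\ge1/R$, so $\Pr(D>K)\ge R^{-(K+1)}$.

*Case 4: $b\ge n/4$.* For $i\le K+1$ we have $c_i\ge b-K\ge n/8$. Hence $\Pr(D>K)\ge8^{-(K+1)}$.

*Case 5: none of the above.* Now $p_1=b/n$, and $p_i\le2b/n\le1/2$ for $i\le2K+1$. Consider the path that treats exactly the odd occasions up to $2K+1$. Since $\lambda<\min(b,1/4)$, at each odd occasion
$$c_i\ge b-\frac{\lambda^2}{1-\lambda^2}-\frac{4Kb}{n}\ge b-\frac{4b}{15}-\frac b2\ge\frac b5 .$$
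So $p_i\ge p_1/5\ge1/(5R)$ at these occasions. The path has probability at least $2^{-K}(5R)^{-(K+1)}$. ∎

## Appendix B. Technical arguments

### B.1. Variance of the test statistic

*Proof of Lemma 4.2.* At an occasion, let $G_t=(A_t/p_t-W_t)(Y_t-1/2)$ and $\xi_t=G_t-\tau_t$. At other times let $\xi_t=0$. Then $\xi=n^{-1}\sum_t\xi_t$.

No treatment follows $A_t=1$ within the window, and $W_t$ is the likelihood ratio for withholding treatment throughout the window. Hence $\mathbb E[G_t\mid H_t]=\tau_t$. We also have
$$A_tW_t=0,\qquad \mathbb E[W_t\mid H_t]=1,\qquad W_t\le\{1-1/(2\Delta)\}^{-\Delta}\le2.$$
It follows that, at an occasion,
$$\mathbb E[\xi_t^2\mid H_t]\le\frac14\Big(\frac1{p_t}+2\Big),\qquad \mathbb E\big[|\xi_t|\,\big|\,H_t\big]\le2 .$$
Drawing the assignments from $\nu$ in advance shows that $\mathbb E\sum_{t:J_t=1}1/p_t\le R(\nu)$.

Since $\xi_t$ is a function of $H_{t+\Delta}$, we have $\mathbb E\xi_t\xi_s=0$ for $s\ge t+\Delta$. If $t<s<t+\Delta$ and $J_s=1$, then $A_t=0$, so $|\xi_t|\le2J_t$. Thus $\mathbb E|\xi_t\xi_s|\le4\,\mathbb EJ_tJ_s$. There are at most $n(\Delta-1)$ such pairs of occasions. Therefore
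$$n^2\,\mathbb E\xi^2\le R(\nu)/4+n/2+8n(\Delta-1)\le R(\nu)/4+8n\Delta .$$
For the stopped design, multiply $J_t$ by the indicator that fewer than $K$ doses have been given. This indicator is a function of $H_t$, so the argument is unchanged. ∎

### B.2. An inequality for every assignment sequence

**Lemma B.1.** Let $n>K$ and $a>0$, and put $m=n-K$. For $(A_1,\dots,A_n)\in\{0,1\}^n$ with sum $D$, define
$$j_i=\sum_{l<i}A_l,\qquad m_i=\{m-(i-1-j_i)\}_+,\qquad u_i=a_{j_i}m_i\mathbf 1\{j_i\le K\}.$$
Then
$$\sum_{i=1}^n(2u_i-u_i^2A_i)\ge m^2\big(a-a_{K+1}\mathbf 1\{D>K\}\big). \tag{9}$$

*Proof.* Let $F_i=a_{j_i}m_i^2$ for $i\le n+1$, and consider an index $i\le n$ with $j_i\le K$. If $A_i=1$, then $F_{i+1}-F_i=u_i^2$ by (1). If $A_i=0$, then $F_i-F_{i+1}\le2u_i$. In both cases
$$F_i-F_{i+1}\le2u_i-u_i^2A_i.$$
These indices form an initial segment, and the remaining terms of (9) vanish. The sum of the left sides telescopes from $F_1=am^2$. If $D\le K$, at least $m$ occasions are untreated, so the final value of $F$ is zero. Otherwise the final value is at most $a_{K+1}m^2$. ∎

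### B.3. Proof of Theorem 5.1

Given nonnegative functions $u_i$ of $A_1,\dots,A_{i-1}$, define a population $P_\kappa$ from $P_0$ by setting
$$\Pr(Y_i=1\mid\text{past},A_i)=\tfrac12+\kappa u_iA_i .$$
This requires $\kappa u_i\le1/2$. Under $P_\kappa$, the effect at occasion $i$ is $\kappa u_i\ge0$. For a given design, write
$$U=\mathbb E_\kappa\sum_iu_i,\qquad V=\mathbb E_\kappa\sum_iu_i^2A_i .$$
Then $\theta=\kappa U/n$, which is continuous in $\kappa$. Let $\mathrm{kl}(p,q)$ denote the Kullback–Leibler divergence between Bernoulli laws.

*Lower bound.* Take any design in $\mathcal C(K,\eta)$, and use the $u_i$ of Lemma B.1 with $a=a^*/32$. By (7),
$$\delta\Pi_K(a)\le\delta+\tfrac1{32}\le\tfrac1{16},\qquad \eta\Pi_{K+1}(a)\le\eta+\tfrac1{32}\le\tfrac12 .$$
Put $L=m^2(a-\eta a_{K+1})\ge m^2a/2$, and note that $m\ge n/2$. For $0\le\kappa\le2n\delta/L$,
$$\kappa u_i\le\frac{2n\delta}{L}\,a_Km\le8\delta\,\Pi_K(a)\le\tfrac12 ,$$
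so $P_\kappa$ is a population. The dose constraint holds under $P_\kappa$, so (9) gives $2U-V\ge L$. Consequently
$$U\ge L/2,\qquad VL\le V(2U-V)\le U^2 .$$
By the first inequality and continuity, some $\kappa$ in this range has $\theta=\delta$.

Since $\mathrm{kl}(\tfrac12+s,\tfrac12)\le4s^2$, the chain rule bounds the divergence for one participant:
$$\mathrm{KL}(P_\kappa\,\|\,P_0)\le4\kappa^2V\le\frac{4\kappa^2U^2}{L}=\frac{4n^2\delta^2}{L}\le\frac{32\delta^2}{a}.$$
By data processing, a test with the required errors has $N\,\mathrm{KL}(P_\kappa\|P_0)\ge\mathrm{kl}(1-\beta_0,\alpha_0)$. Hence $N\ge\mathrm{kl}(1-\beta_0,\alpha_0)\,a^*/(1024\delta^2)$.

*Upper bound: the design.* Let $a=40a^*$. Use the urn with $r_0=1/a$ and $m_0=2n$, and any probabilities at most $1/(2\Delta)$ in the other strata. By (8), $a\ge10/K\ge\delta$ and $an\ge20\Delta$. Lemma 4.1 gives
$$p_i\le\frac1{20\Delta},\qquad \Pr(D\ge j)\le\frac2{\Pi_j(a)}.$$

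At least one of $\eta\Pi_{K+1}(a^*)$ and $\delta\Pi_K(a^*)$ is at least $1/2$. The corresponding $\Pi_j(a^*)$ is at least 2, so (7) gives $\Pi_j(a)\ge20\Pi_j(a^*)$. In the first case $\Pr(D>K)\le\eta/5$, and we use the urn as it is. In the second case $\Pr(D\ge K)\le\delta/5$, and we stop the urn after $K$ treatments.

Either design belongs to $\mathcal C(K,\eta)$. Omitting the occasions after stopping changes $S$ by at most $\mathbf 1\{D\ge K\}$. So in both cases Lemma 4.2 gives
$$|\mathbb EZ-\theta|\le\frac\delta4,\qquad \mathbb E\xi^2\le\frac a2+\frac{8\Delta+1/4}{n}\le a .$$

*Upper bound: the test.* We use a product statistic in the manner of Catoni (2012) and Waudby-Smith and Ramdas (2024). Put
$$\omega=\frac{\delta}{60a}\le\frac1{60},\qquad w=\omega\Big(Z-\frac\delta2\Big),\qquad f(w)=\max\Big(1+w,\frac12\Big).$$
Reject when the product of $f(w)$ over the $N$ participants is at least $1/\alpha_0$.

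Since $\omega|S-\delta/2|\le1/4$,
$$f(w)=1+w+(-\tfrac12-w)_+\le1+w+(\omega|\xi|-\tfrac14)_+\le1+w+\omega^2\xi^2 .$$
Under the null, $\theta=0$, so $\mathbb Ef(w)\le1-\omega\delta/4+\omega^2a\le1$. Markov's inequality gives level $\alpha_0$.

Under the alternative, $0\le S\le1$ and $\mu:=\mathbb ES\ge3\delta/4$. Thus $\mathbb ES^2\le\mu$, and
$$\mathbb Ew\ge\frac{\omega\mu}3,\qquad \mathbb Ew^2\le3\omega^2\Big(a+\mu+\frac{\delta^2}4\Big)\le\frac{3\omega(\delta+2\mu)}{60}\le\frac{\omega\mu}6 .$$
For all real $w$, we have $\ln f(w)\ge w-w^2$ and $|\ln f(w)|\le2|w|$. So $\ln f(w)$ has mean at least $\omega\mu/6$ and variance at most $2\omega\mu/3$. By Chebyshev's inequality, the power is at least $1-\beta_0$ once
$$N\omega\mu\ge\max\{12\ln(1/\alpha_0),\,96/\beta_0\}.$$
Since $\omega\mu\ge\delta^2/(80a)$ and $a/\delta^2\ge1$, this holds for some integer $N\le Ca^*/\delta^2$. ∎

*Proof of Corollary 5.2.* Let $M$ be the minimum in the statement. Both $\delta\Pi_K(a^*)$ and $\eta\Pi_{K+1}(a^*)$ are at most one, so (7) gives $a^*\le M$. One of them is at least $1/2$, so (7) also gives $1+a^*\ge M/2$. By (8), $1+a^*\le(4K+1)a^*$. ∎

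### B.4. Proof of Proposition 5.3

*(a)* Take a sequence $\delta\to0$ along which $\delta^2N^*\to c<\infty$, together with designs and tests attaining $N=N^*$. Pass to a subsequence along which the assignment laws under $P_0$ converge to some $\nu\in\mathcal N$.

Fix $M\ge1$. Let $u_i=\min(1/p_i,M)$, where $p_i$ is computed from $\nu$, and let $u_i=M$ at histories of $\nu$-probability zero. Put $R_M=\mathbb E_\nu\sum_iu_i$, and form $P_\kappa$ as in B.3. Since $u_i\ge1$, for small $\delta$ there is a $\kappa\le\delta$ with $\theta=\delta$.

The likelihood ratio for one participant is
$$\Lambda=\prod_i\{1+2\kappa u_iA_i(2Y_i-1)\}=1+2\kappa\sum_iu_iA_i(2Y_i-1)+O(\delta^2),$$
uniformly over outcomes and designs. In particular $\Lambda=1+O(\delta)$, so $U\to R_M$ and $\kappa/\delta\to n/R_M$. Under $P_0$ the terms of the sum are martingale differences. Using $p_iu_i\le1$, we obtain
$$N\,\mathbb E_0(\Lambda-1)^2\to h^2:=\frac{4cn^2}{R_M^2}\,\mathbb E_\nu\sum_ip_iu_i^2\le\frac{4cn^2}{R_M}.$$

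Now $\ln\Lambda=(\Lambda-1)-(\Lambda-1)^2/2+O(\delta^3)$. By Lindeberg's theorem, the log likelihood ratio of the sample converges under $P_0$ to a normal law with mean $-h^2/2$ and variance $h^2$. By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), its limit under $P_\kappa$ is normal with mean $h^2/2$ and the same variance.

The Neyman–Pearson lemma then bounds the limiting power by $\Phi(h-z_{1-\alpha_0})$, where $\Phi$ is the standard normal distribution function. Hence $h\ge z$, which gives $4c/z^2\ge R_M/n^2$. Let $M\to\infty$.

*(b)* For the given design, $|Z|$ is bounded by a constant that does not depend on the population. Let $v=R(\nu)/(4n^2)+8\Delta/n$, fix $\zeta>0$, and take $N=\lceil(z+2\zeta)^2v/\delta^2\rceil$. With $\bar Z$ and $\hat\sigma^2$ the sample mean and variance, reject when
$$\sqrt N\,\bar Z>(z_{1-\alpha_0}+\zeta)\max(\hat\sigma^2,v)^{1/2}.$$

Consider any sequence of populations with $\delta\to0$. Pass to a subsequence along which $\theta$ converges and $\operatorname{Var}Z\to\sigma^2$. By boundedness, $\sqrt N(\bar Z-\theta)$ converges to a centered normal law with variance $\sigma^2$, and $\hat\sigma^2\to\sigma^2$ in probability.

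For null populations, the limiting rejection probability is at most $1-\Phi(z_{1-\alpha_0}+\zeta)<\alpha_0$.

For alternatives with $\theta\to0$, we have $\mathbb ES^2\le\theta\to0$, so $\sigma^2\le v$. Since $\sqrt N\theta\ge(z+2\zeta)\sqrt v$, the limiting power is at least $\Phi(z_{1-\beta_0}+\zeta)>1-\beta_0$. If $\theta$ has a positive limit, the power tends to one.

Both error requirements therefore hold uniformly for small $\delta$. Let $\zeta\to0$. ∎

### B.5. Effective dose under a limit

*Proof of Theorem 5.4.* The condition $\nu(D>K)\le\eta$ is closed. For any such $\nu$, the inequality $1/p\ge2u-pu^2$ and (9) give
$$R(\nu)\ge\mathbb E_\nu\sum_i(2u_i-u_i^2A_i)\ge(n-K)^2(a-\eta a_{K+1}).$$
Proposition 5.3(a) yields the right side of (5).

For the left side, it suffices to consider $a$ with $q:=\eta\Pi_{K+1}(a)>1$. The urn with $r_0=1/a$ and $m_0=nq/(q-1)$ belongs to $\mathcal C(K,\eta)$ by Lemma 4.1. For large $n$ its probabilities are at most $1/(2\Delta)$, and
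$$\frac{n^2}{R(\nu)}\to\frac{q-1}{aq}=\frac1a-\frac1{\eta a_{K+1}}.$$
Apply Proposition 5.3(b).

Now assume $\eta\le(K+2)^{-3}$ and $y\ge1$. For $s\in\{1,1/3\}$, choose $r_0$ so that $r_{K+1}=\eta^s$. Since $\eta\le1/27$, we have $\Psi(\eta^s)=-\log_2\ln(1/\eta)+O(1)$. Lemma A.1 then gives $\Psi(r_0)=y+O(1)$. Also $\Psi(y-\ln y)=y+O(1)$ and $\Psi'\ge1$. So for both choices of $s$,
$$r_0=y-\ln y+O(1).$$
With $s=1$, (5) gives $B^-\ge r_0-1$. With $s=1/3$, we have $\eta a_{K+1}=\eta^{2/3}\le(K+2)^{-2}$ and $r_0\le K+2$. Then (5) gives
$$B^+\le\frac{r_0}{1-r_0(K+2)^{-2}}\le r_0+2 .$$
∎

*Proof of Corollary 5.5.* Take the urn with $m_0=n/\gamma$ and $r_0=b(1-\gamma)/\gamma$. By Lemma 4.1, $p_i\le b/n$, so $\mathbb ED\le b$. Its effective dose is $(1-\gamma)b$, and
$$\Pr(D>K)\le\frac{r_{K+1}}{(1-\gamma)r_0}.$$
After a number of steps depending only on $r_0$, we have $r_j\le1/2$. Since $r_{j+1}\le r_j^2$, it follows that $K(\eta)\le\log_2\ln(1/\eta)+O(1)$.

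Conversely, suppose $B^-\ge(1-\gamma)b$, and take $a=2/\{(1-\gamma)b\}$ in (5). This forces $a-\eta a_{K+1}\le a/2$. By (7), $(1+a)^{2^{K+1}}\ge\Pi_{K+1}(a)\ge1/(2\eta)$. Hence $K\ge\log_2\ln(1/\eta)-O(1)$. ∎

## Appendix C. Tradeoff between the variance of the dose and the sample size

This appendix proves Theorem 5.6.

### C.1. No design loses less than $\ell(\rho)$

Take any sequence $b\to\infty$ with $n\ge b^2$, and laws $\nu$ satisfying $\mathbb ED\le b$ and $\mathbb E(D-b)^2\le\rho b$. These conditions on $\nu$ are closed. By Proposition 5.3(a), it is enough to show that
$$\liminf\{b-n^2/R(\nu)\}\ge\ell(\rho).$$

Let $\pi=b/n$, which tends to zero, and put
$$\mathcal E=\mathbb E\sum_i\frac{(p_i-\pi)^2}{p_i}=\mathbb ED-2b+\pi^2R(\nu)\le\pi^2R(\nu)-b .$$
Then $n^2/R(\nu)\le b^2/(b+\mathcal E)$. It therefore suffices to prove $\liminf\mathcal E\ge\ell(\rho)$, and we may assume that $\mathcal E$ is bounded.

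We compare $\mathcal E$ with a relative entropy, after thinning the large probabilities. Fix $0<\zeta<1$ and let $p_i'=\min\{p_i,(1+\zeta)\pi\}$. Retain each treatment with probability $p_i'/p_i$. This gives assignments $A_i'\le A_i$, with sum $D'$ and conditional probabilities $p_i'$ given the full past.

When $p_i>(1+\zeta)\pi$, we have $(p_i-\pi)/p_i\ge\zeta/(1+\zeta)$. Hence
$$\mathbb E(D-D')\le\frac{1+\zeta}{\zeta}\,\mathcal E=O(1). \tag{10}$$

Taylor's theorem gives $\mathrm{kl}(q,\pi)\le(q-\pi)^2/\{2\min(q,\pi)(1-2\pi)\}$ for $0<q\le2\pi$. Also $(q-\pi)^2/q$ is increasing for $q\ge\pi$. Considering $p_i\le\pi$ and $p_i>\pi$ separately, we get
$$\mathrm{kl}(p_i',\pi)\le\frac{1+\zeta}{2(1-2\pi)}\cdot\frac{(p_i-\pi)^2}{p_i}.$$
Data processing, the chain rule and convexity of $\mathrm{kl}(\cdot,\pi)$ now give
$$\mathrm{KL}\big(\mathrm{law}(D')\,\|\,\mathrm{Bin}(n,\pi)\big)\le\mathbb E\sum_i\mathrm{kl}(p_i',\pi)\le\frac{1+\zeta}{2(1-2\pi)}\,\mathcal E . \tag{11}$$

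Any subsequence has a further subsequence along which $(D-b)/\sqrt b$ converges in law. The limit $\mu$ has second moment at most $\rho$. By (10), $(D'-b)/\sqrt b$ has the same limit. The binomial law, rescaled in the same way, tends to the standard normal law.

Relative entropy is jointly lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, Lemma 1.4.3). Write $\phi_\rho$ for the centered normal density with variance $\rho$. The limit inferior of the left side of (11) is then at least
$$\mathrm{KL}(\mu\,\|\,\phi_1)\ge\int\ln\frac{\phi_\rho}{\phi_1}\,d\mu\ge\frac12\ln\frac1\rho-\frac12\Big(\frac1\rho-1\Big)\rho=\frac{\ell(\rho)}2 .$$
Letting $\zeta\to0$ gives $\liminf\mathcal E\ge\ell(\rho)$.

### C.2. The urn rule loses no more

Fix $0<\rho'<\rho$ and $B>0$. Take the urn with $m_0=n/(1-\rho')$ and $r_0=B/(1-\rho')$. Its effective dose is $B$.

At occasion $i$, after a fixed number $j$ of treatments, its probability is $r_j/\{m_0-i+O(1)\}$. As $n\to\infty$,
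$$\sum_{i\le n}\frac1{m_0-i}\to s_1:=\ln(1/\rho').$$
On this time scale, the waiting times between treatments converge to independent exponential variables with rates $r_0,r_1,\dots$, censored at total time $s_1$. So $D$ converges in law to $\Gamma(s_1)$, where $\Gamma$ is the pure birth process with these rates. Its moments converge too, because by Lemma 4.1 the dose is stochastically dominated by a binomial variable with fixed mean.

The process $Q(s)=r_{\Gamma(s)}$ jumps at rate $Q$ by the amount $-Q/(1+Q)$. Its drift is therefore $-Q+Q/(1+Q)$, and
$$e^sQ(s)=r_0+\int_0^se^{u}\frac{Q(u)}{1+Q(u)}\,du+\mathcal M(s),\qquad \mathbb E\mathcal M(s)^2=\int_0^se^{2u}\,\mathbb E\frac{Q(u)^3}{\{1+Q(u)\}^2}\,du ,$$
where $\mathcal M$ is a martingale with mean zero. In particular
$$r_0e^{-s}\le\mathbb EQ(s)\le r_0e^{-s}+1-e^{-s}.$$
Since $\mathbb E\Gamma(s_1)=\int_0^{s_1}\mathbb EQ(s)\,ds$, integration gives
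$$B\le\mathbb E\Gamma(s_1)\le B+\ell(\rho'). \tag{12}$$

Now let $B\to\infty$ with $\rho'$ fixed. The drift integral is bounded, and
$$\mathbb E\mathcal M(s_1)^2\le\int_0^{s_1}e^{2u}\,\mathbb EQ(u)\,du\le r_0(1/\rho'-1)+O(1).$$
Hence $\operatorname{Var}Q(s_1)\le\rho'B\{1+o(1)\}$.

The process $\Gamma+Q-r_0$ starts at zero and jumps at rate $Q$ by the amount $1/(1+Q)$. At time $s_1$, its compensator and the variance of its martingale part are both at most $s_1$. It is therefore bounded in $L^2$, and
$$\operatorname{Var}\Gamma(s_1)\le\rho'B\{1+o(1)\}.$$

Finally take $B=b-\ell(\rho')-\zeta$ with $\zeta>0$. For large $b$, (12) and the variance bound give $\mathbb E\Gamma(s_1)<b$ and $\mathbb E\{\Gamma(s_1)-b\}^2<\rho b$. The urn then belongs to $\mathcal V(b,\rho)$ for all large $n$, so
$$B^-(\mathcal V(b,\rho))\ge b-\ell(\rho')-\zeta .$$
Let $b\to\infty$, and then $\zeta\to0$ and $\rho'\uparrow\rho$. Together with C.1, this proves Theorem 5.6. ∎
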